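# Competitive Allocation with Costly Verification: A Tight 3/4 Guarantee from the Means of Independent Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal allocates goods without money, subject to a matroid constraint. Each agent privately knows his type, a bounded nonnegative value that the principal obtains by serving him and can verify at a cost. We ask what fraction of the optimal payoff she can guarantee without knowing the type distribution. The benchmark is the best ex-post incentive compatible mechanism for the true distribution. If the types are independent and only their means are known, the best constant valid in all instances is 3/4. It is attained by an explicit market in which each agent has a budget equal to one third of his mean. Mechanisms that maximize the worst-case expected payoff cannot guarantee more than 1/2 in all instances. Dependence is allowed if each type's conditional mean, given the other types, lies in a known interval whose endpoints differ by a factor of at most $\kappa$. The best constant is then $\min\{1/\kappa,\ (1+2\sqrt\kappa)/(1+\sqrt\kappa)^2\}$. Finally, we let the conditional distributions range over arbitrary sets and define a ratio $\rho$ through problems with one agent and one price. We guarantee $\rho/(2-\rho)$ for every matroid and $\rho-6/\sqrt k$ for $k$ identical goods. In suitable large markets, no mechanism does asymptotically better than $\rho$.

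## 1. Introduction

A principal ("she") has one or more goods to give away, and several agents want them. Each agent ("he") privately knows the value that the principal obtains by serving him. Money cannot be used, but the principal can verify a claim at a cost and turn away an agent who lied. Research grants and faculty positions are standard examples. For one good and independent types with a known distribution, Ben-Porath et al. [5] show that a *favored-agent mechanism* is optimal. It serves a designated agent without verification unless a rival's report, net of the verification cost, exceeds a threshold.

Bayrak et al. [4] point out that such decisions are too rare for the distribution to be known. Their principal knows only bounds on the types and their means, and she maximizes her worst-case expected payoff. This criterion turns out to be met by a mechanism that ignores all reports. They therefore refine it by Pareto robust optimality, which again leads to favored-agent mechanisms. In their experiments, they measure these mechanisms by the fraction of the fully informed optimum that they earn.

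This paper takes that fraction, the *competitive ratio*, as the objective. How much must a principal lose because she knows only the means, and what mechanism should she use?

The difficulty is that a mean does not tell the principal whom to trust. An agent with mean 1 may be steady, with a type that is too small to be worth verifying. His value can be collected only by trusting him. He may instead be a long shot, whose mean comes from a rare and very large type. That value can be collected by verification, and trusting him wastes the good.

We hedge between these cases with a *trust market*. Each agent receives an artificial budget that buys unverified allocation probability at a market price. Any further probability is awarded on the strength of his report and is verified. Our analysis compares the mechanism with the optimum one agent at a time, at the price that this agent faces. The obstacle is that his own report moves the price. We control this effect with an elasticity inequality for budgeted markets on matroids (Lemma 2).

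Our contributions are the following. Throughout, types are bounded and nonnegative, and the sets of agents who can be served form a matroid.

(i) For independent types with known means, a trust market earns at least 3/4 of the Bayesian optimum. No larger constant holds in all instances, even with one good and two agents.

(ii) For possibly dependent types whose conditional means are known up to a factor $\kappa$, we determine the best constant for every $\kappa\ge1$. The benchmark is the optimal ex-post incentive compatible mechanism. If only unconditional means are known, no positive constant exists.

(iii) Worst-case optimality conflicts with this goal. With one good and known means, worst-case optimal mechanisms can guarantee 1/2 in all instances, and no more.

(iv) For arbitrary sets of conditional distributions, we define a *local ratio* $\rho$ from one-agent problems. The principal can limit her relative loss to $2(1-\rho)$ on every matroid and to $1-\rho+6/\sqrt k$ with $k$ identical goods. A loss approaching $1-\rho$ is unavoidable in suitable large markets.

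*Literature Review.* Ambiguity in allocation with costly verification is studied in [3, 4] and by Chen et al. [8], in each case with the worst-case expected payoff as the objective. We know of no published competitive ratio for this model that is based on moment information. Dai et al. [10] dispense with priors in a different, repeated setting. For auctions, relative guarantees from moment or support information appear in [1, 2].

Our upper bound on the benchmark uses the index of Ben-Porath et al. [5, 6]. For independent types it is essentially known; see Erlanson and Kleiner [13], Chua et al. [9] for several identical goods, and the mean-preserving scores of Hu and Li [14]. The idea of certifying a global ratio against every outside option in a one-item problem comes from the work of Scully and Doval [16] on Pandora's box; see also [7]. There the distributions are known, and each item is hedged by an independent coin. Here the distribution is unknown, and the hedge responds to a price that the agents themselves influence. The convex program behind our market is a relative of the Eisenberg–Gale program [12].

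Section 2 sets up the model and the trust market. Section 3 treats mean information, Section 4 treats arbitrary ambiguity sets, and Section 5 concludes. The appendix contains the proofs.

*Notation.* We write $z^+=\max\{z,0\}$. For a vector $\pi$ and a set $S$, we write $\pi(S)=\sum_{i\in S}\pi_i$. The subscript $-i$ deletes component $i$.

## 2. Problem Statement and Preliminaries

Agent $i\in\mathcal I=\{1,\dots,I\}$ has a type $t_i\in\mathcal T_i=[\underline t_i,\overline t_i]\subseteq\mathbb R_+$ and a known verification cost $c_i>0$. His *net type* is $x_i=(t_i-c_i)^+$.

The sets of agents who can be served together are the independent sets of a loopless matroid with rank function $r$. The case $r(S)=\min\{|S|,k\}$ describes $k$ identical goods, and $k=1$ is the model of [4, 5]. Define
$$\mathcal K=\{\pi\in\mathbb R^I_+:\pi(S)\le r(S)\ \ \forall S\subseteq\mathcal I\},\qquad h(y)=\max_{\pi\in\mathcal K}\,y\cdot\pi .$$
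By Edmonds [11], $\mathcal K$ is the convex hull of the indicator vectors of the independent sets. For $y\ge0$, the greedy algorithm attains
$$h(y)=\int_0^\infty r(\{i:y_i>\theta\})\,d\theta. \tag{1}$$
Consequently, if $\pi\in\mathcal K$ and $y\cdot\pi=h(y)$, then $\pi(S)=r(S)$ for every level set $S=\{i:y_i>\theta\}$ with $\theta\ge0$. As $\mathcal K\subseteq[0,1]^I$, we also have
$$h(z)\le h(y)+\sum_i(z_i-y_i)^+\qquad\forall y,z\in\mathbb R^I_+. \tag{2}$$

As in [4], a mechanism is a pair $(p,q)$ of Borel functions of the reports. Agent $i$ is served with probability $p_i(t)$, and he is both served and verified with probability $q_i(t)$. A detected liar gets nothing. The set $\mathcal X$ of feasible, ex-post incentive compatible mechanisms is defined by
$$p(t)\in\mathcal K,\qquad 0\le q(t)\le p(t)\qquad\forall t, \tag{FC}$$
$$p_i(t)\ge p_i(t_i',t_{-i})-q_i(t_i',t_{-i})\qquad\forall i,\ t,\ t_i'. \tag{IC}$$
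"Mechanism" always means an element of $\mathcal X$. Under a type distribution $\mathbb P$, a mechanism earns
$$V(\mathbb P)=\mathbb E_{\mathbb P}\Big[\sum_i\big(p_i(t)t_i-q_i(t)c_i\big)\Big].$$
Let $\mathrm{OPT}(\mathbb P)$ be the supremum of this payoff over $\mathcal X$.

For each agent, the principal knows a nonempty set $\mathcal F_i$ of distributions on $\mathcal T_i$. Her ambiguity set is
$$\mathcal P=\{\mathbb P:\text{ for every }i,\text{ the conditional law of }t_i\text{ given }t_{-i}\text{ lies in }\mathcal F_i\text{ almost surely}\}.$$
Its subset $\mathcal P^{\rm ind}$ consists of the product distributions with marginals in the sets $\mathcal F_i$. Our guarantees hold on all of $\mathcal P$, while the matching impossibility results use only $\mathcal P^{\rm ind}$.

**Definition 1 (Competitiveness).** A mechanism is *$\rho$-competitive* on a set of distributions if $V(\mathbb P)\ge\rho\,\mathrm{OPT}(\mathbb P)$ for every $\mathbb P$ in that set.

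We first bound the benchmark. For a distribution $F$ of one agent's type, let $\mu_F$ be its mean and put $e_F(\theta)=\mathbb E_F[(x-\theta)^+]$. The function $\theta+e_F(\theta)=\mathbb E_F[\max\{x,\theta\}]$ is continuous and nondecreasing, and it is at most $\mu_F$ at $\theta=0$. The *index* $\nu_F\in[0,\mu_F]$ is the largest $\theta$ at which it equals $\mu_F$. The *score* is $w=\max\{x,\nu_F\}$. Distinguishing $\theta\le\nu_F$ from $\theta>\nu_F$ gives
$$\mathbb E_F[w]=\mu_F,\qquad \mathbb E_F[(w-\theta)^+]=\max\{\mu_F-\theta,\ e_F(\theta)\}\quad\forall\theta\ge0. \tag{3}$$
Under a joint distribution $\mathbb P$, we compute the score $w_i$ from the conditional law of $t_i$ given $t_{-i}$.

**Proposition 1.** *For every $\mathbb P$ we have $\mathrm{OPT}(\mathbb P)\le\mathbb E_{\mathbb P}[h(w)]$. If the types are independent, then equality holds, and the same value is optimal among Bayesian incentive compatible mechanisms.*

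All our mechanisms are built from a Borel rule $\pi(x)\in\mathcal K$ and Borel *floors* $\varphi_i(x_{-i})\in[0,\pi_i(x)]$ by setting
$$q_i=(\pi_i-\varphi_i)\mathbf 1_{x_i>0},\qquad p_i=\varphi_i+q_i. \tag{4}$$
Condition (FC) holds because $p\le\pi$. Condition (IC) holds because $p_i-q_i=\varphi_i$ does not depend on agent $i$'s report. Agent $i$ contributes $\varphi_it_i+(\pi_i-\varphi_i)x_i$ to the payoff. Conditioning on $t_{-i}$ and using (3), we obtain
$$V(\mathbb P)=\mathbb E_{\mathbb P}\Big[\sum_iv_i\Big],\qquad\text{where } v_i=\varphi_iw_i+(\pi_i-\varphi_i)x_i. \tag{5}$$

**Definition 2 (Trust Market).** A *trust curve* is a continuous nonincreasing function $a:[0,1]\to\mathbb R_+$ such that $s\,a(s)$ is nondecreasing. Given trust curves $a_1,\dots,a_I$ and $x\in\mathbb R_+^I$, let $\pi(x)$ be the maximizer of least Euclidean norm of the concave function
$$G_x(\pi)=\sum_i\int_0^{\pi_i}\max\{x_i,a_i(s)\}\,ds$$
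over $\mathcal K$. The *trust market* is the mechanism (4) with floors $\varphi_i=\pi_i(0,x_{-i})$. Agent $i$'s *price* is $y_i=\max\{x_i,a_i(\pi_i(x))\}$.

One may read $a_i(s)$ as the price at which agent $i$ demands $s$ units of unverified allocation probability. His expenditure does not increase when the price rises.

**Lemma 1.** *In a trust market, $\pi$ is Borel and the following hold for every $x$ and $i$.*

*(i) We have $\pi_i\ge\varphi_i$, with equality if $x_i<a_i(\varphi_i)$. Hence $y_i=\max\{x_i,a_i(\varphi_i)\}$.*

*(ii) We have $y\cdot\pi=h(y)$.*

The next lemma is the central step. An agent who outbids the prevailing price by some factor reduces his probability of losing by at least that factor.

**Lemma 2 (Elasticity).** *In a trust market, if $\varphi_i>0$ and $x_i\ge a_i(\varphi_i)$, then*
$$(1-\pi_i)\,x_i\le(1-\varphi_i)\,a_i(\varphi_i).$$

For one good, the reason is that the rivals hold at most $1-\varphi_i$ at the old price and spend no more at the new one. For a general matroid, submodularity identifies a group of rivals to which the same argument applies. Lemma 2 yields a sufficient condition for competitiveness that involves neither the matroid nor the other agents.

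**Proposition 2.** *Let $\rho\in[0,1]$. Suppose that for all $i$ and $F\in\mathcal F_i$ we have $a_i(0)\ge\mu_F$ and*
$$s(\mu_F-\rho\theta)+(1-s)e_F(\theta)\ \ge\ \rho\max\{\mu_F-\theta,\ e_F(\theta)\}\qquad\forall s\in(0,1],\ \theta=a_i(s). \tag{6}$$
*Then the trust market is $\rho$-competitive on $\mathcal P$.*

## 3. Markov Ambiguity Sets

Following [4], we call an ambiguity set *Markov* if it restricts only supports and means. Fix $\kappa\ge1$ and let
$$\mathcal F_i=\{F\text{ on }\mathcal T_i:\ \underline\mu_i\le\mu_F\le\overline\mu_i\},\qquad 0<\underline\mu_i\le\overline\mu_i\le\kappa\,\underline\mu_i. \tag{7}$$
Then $\mathcal P^{\rm ind}$ is the ambiguity set of [4, Section 5]. The larger set $\mathcal P$ requires only that $\mathbb E[t_i\mid t_{-i}]\in[\underline\mu_i,\overline\mu_i]$. Even for $\kappa=1$, it allows common shocks to the riskiness of the types. Define
$$\rho^\star(\kappa)=\min\left\{\frac1\kappa,\ \frac{1+2\sqrt\kappa}{(1+\sqrt\kappa)^2}\right\},\qquad \gamma=\frac1{1+2\sqrt\kappa}.$$

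**Theorem 1.** *Assume (7). For every matroid and all verification costs, the trust market with*
$$a_i(s)=\overline\mu_i\min\{1,\gamma/s\},\qquad a_i(0)=\overline\mu_i,$$
*is $\rho^\star(\kappa)$-competitive on $\mathcal P$. In particular, if $\kappa=1$, then $\gamma=1/3$ and the mechanism is $3/4$-competitive.*

Agent $i$ thus has a budget of $\gamma\overline\mu_i$, and he buys unverified probability only at prices up to $\overline\mu_i$.

**Example 1.** Take one good and two agents with known means $1$ and $1/2$. If both net types are zero, the price is $1/2$. The agents are then served without verification with probabilities $2/3$ and $1/3$. If instead $x=(0,4/5)$, the price rises to $4/5$, and agent 1's budget buys $5/12$. Agent 2 receives $7/12$, of which $1/3$ is unverified and $1/4$ is verified. □

To prove Theorem 1, we note that the slack in (6) is concave in the number $e_F(\theta)\in[0,\mu_F]$. Only the endpoints need to be checked. They correspond to the steady agent and the long shot. The steady agent requires $\rho\le1/\kappa$ and $\rho\le4\gamma/(1+\gamma)^2$, while the long shot requires $\rho\le1/(1+\kappa\gamma)$. Our choice of $\gamma$ equates the last two bounds. No mechanism improves on the resulting constant.

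**Theorem 2.** *For every $\kappa\ge1$ and $\rho>\rho^\star(\kappa)$, there is an instance of (7) with identical goods in which no mechanism is $\rho$-competitive on $\mathcal P^{\rm ind}$. For $\kappa=1$, one good and two agents suffice.*

For independent types, [4] selects the favored-agent mechanism whose threshold is the largest lower bound on a mean. If $\kappa=1$ and there is one good, this is, up to ties, the trust market with $\gamma=1$. Reducing the budgets to one third improves the guarantee, but it necessarily gives up worst-case optimality.

**Proposition 3.** *Assume (7) with $\kappa=1$ and one good.*

*(i) The favored-agent mechanism that favors an agent of largest mean, and uses this mean as its threshold, is $1/2$-competitive on $\mathcal P$.*

*(ii) For every $\rho>1/2$, there is an instance with two agents in which no mechanism that maximizes $\inf_{\mathbb P\in\mathcal P^{\rm ind}}V(\mathbb P)$ is $\rho$-competitive on $\mathcal P^{\rm ind}$.*

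**Remark 1.** Some restriction on dependence is necessary. If only the unconditional means are known, the types can encode who is best, as in models of peer information [15].

Take one good, $I\ge3$, $\mathcal T_i=[0,I]$, $c_i=I$, a permutation $\sigma$ of $\mathcal I$ and a small $\delta>0$. Draw an agent $j$ uniformly. Give him the type $I-\delta\sum_{l\ne j}\sigma(l)$, and give everybody else the type $\delta\sigma(j)$. All means equal 1.

A principal who knows $\sigma$ can serve agent $i$ without verification exactly when all others report $\delta\sigma(i)$. This is feasible because $I\ge3$, and it earns at least $I-\delta I^2$. By (IC), any fixed mechanism earns at most $I\,p_j(\delta\sigma(j),\dots,\delta\sigma(j))+\delta I$ when $j$ is drawn. If $\sigma$ is uniformly random, then $j$ and $\sigma(j)$ are independent, so this bound averages to at most $1+\delta I$. Hence no ratio above $1/I$ is achievable. □

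## 4. General Ambiguity Sets

We now let the sets $\mathcal F_i$ be arbitrary. They may encode higher moments, shape constraints or distances from a nominal distribution.

Suppose that there is one agent and that serving him has a known opportunity cost $\theta$. With probability $s$, the principal serves him without verification. Otherwise she verifies and serves him if $x>\theta$. Her surplus is the left-hand side of (8) below. The right-hand side is the optimal surplus of an informed principal whose scores are scaled by $\rho$.

**Definition 3 (Local Ratio).** The *local ratio* $\rho(\mathcal F,c)$ is the largest $\rho\in[0,1]$ such that for every $\theta\ge0$ there is an $s\in[0,1]$ with
$$s(\mu_F-\theta)+(1-s)e_F(\theta)\ \ge\ \mathbb E_F[(\rho w-\theta)^+]\qquad\forall F\in\mathcal F. \tag{8}$$

The condition holds for $\rho=0$ and is preserved when $\rho$ decreases. The maximum exists by continuity and the compactness of $[0,1]$. To make the condition explicit, put
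$$N_F(\theta)=\theta+e_F(\theta)-\mu_F=\mathbb E_F[\max\{\theta-t,-c\}],\qquad A_F(\theta)=\mathbb E_F[\min\{(x-\theta)^+,(1-\rho)x\}].$$
By (3), the right-hand side of (8) equals $\max\{\mathbb E_F[(\rho x-\theta)^+],\ \rho\mu_F-\theta\}$. Hence (8) is equivalent to the two requirements
$$sN_F(\theta)\le A_F(\theta)\qquad\forall F\in\mathcal F, \tag{9a}$$
$$-(1-s)N_F(\theta)\le(1-\rho)\mu_F\qquad\forall F\in\mathcal F. \tag{9b}$$
Both are linear in $F$, so each can be checked by computing one univariate worst-case expectation. Although Definition 3 imposes no relation between different prices, the solutions can always be arranged along a trust curve.

**Lemma 3.** *If $0\le\rho\le\rho(\mathcal F,c)$, then there is a trust curve $a$ such that (9a) holds whenever $s=0$ or $\theta\le a(s)$, and (9b) holds whenever $s=1$ or $\theta\ge a(s)$.*

**Theorem 3.** *Let the sets $\mathcal F_i$ be arbitrary, and let $\rho=\min_i\rho(\mathcal F_i,c_i)$.*

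*(i) For every matroid, some mechanism is $\rho/(2-\rho)$-competitive on $\mathcal P$.*

*(ii) For $k$ identical goods and any number of agents, some mechanism is $(\rho-6/\sqrt k)$-competitive on $\mathcal P$.*

Both mechanisms use the trust curves of Lemma 3. If no agent could influence his own price, then (2) and (8) would give the ratio $\rho$ exactly. In part (i), the loss from this influence is at most $(1-\rho)\mathbb E[h(x)]$, and we offset it by mixing with the mechanism that always verifies. In part (ii), we randomize the number of goods on offer, which makes the price changes telescope.

Part (ii) is asymptotically sharp for every ambiguity set.

**Theorem 4.** *Let $\rho(\mathcal F,c)<\rho\le1$. There is a $\sigma\in(0,1]$ such that the following holds for all sufficiently large $k$. With $k$ identical goods and $\lceil k/\sigma\rceil$ agents, each with ambiguity set $\mathcal F$ and cost $c$, no mechanism is $\rho$-competitive on $\mathcal P^{\rm ind}$.*

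**Remark 2.** Let $\mathcal F$ be the 1-Wasserstein ball of radius $\delta>0$ around a distribution $\hat F$ with mean $\hat\mu\ge3\delta$. Then $|N_F-N_{\hat F}|\le\delta$ and $\mu_F\ge\hat\mu-\delta$. Choose $s=1$ if $N_{\hat F}(\theta)\le-\delta$, and $s=0$ otherwise. This verifies (9a) and (9b) with $\rho=1-2\delta/(\hat\mu-\delta)$. If every $\mathcal F_i$ is such a ball, Theorem 3(i) bounds the relative loss by $\max_i4\delta_i/(\hat\mu_i-\delta_i)$, regardless of the number of agents. □

## 5. Conclusions

When the types are independent, their means suffice for three quarters of the Bayesian optimum under any matroid constraint. The same holds for dependent types with known constant conditional means, relative to the best ex-post incentive compatible mechanism. To reach this guarantee, the principal should spread her trust over several agents by giving them limited budgets. For general ambiguity sets and many identical goods, the best guarantee over all numbers of agents is asymptotically determined by one-agent problems.

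The constant $\rho^\star(\kappa)$ is a worst case over instances. We do not claim that trust markets are optimal for each fixed instance, or that they are Pareto robustly optimal. We also leave open the best possible bound in Theorem 3(i) and the best constants beyond matroids.

## Appendix. Proofs

**Proof of Proposition 1.** Fix a mechanism, an agent $i$ and $t_{-i}$, and let $s=\inf_{t_i}p_i(t_i,t_{-i})$. By (IC), $p_i-q_i\le s\le p_i$. Since $t_i-c_i\le x_i\le t_i$, we have
$$p_it_i-q_ic_i\le p_ix_i+(p_i-q_i)(t_i-x_i)\le p_ix_i+s(t_i-x_i).$$
Given $t_{-i}$, the variables $t_i$ and $w_i$ have the same mean. Moreover, $s(w_i-x_i)\le p_i(w_i-x_i)$. Hence $\mathbb E[p_it_i-q_ic_i\mid t_{-i}]\le\mathbb E[p_iw_i\mid t_{-i}]$. Summing over $i$ gives $V(\mathbb P)\le\mathbb E[p\cdot w]\le\mathbb E[h(w)]$.

Now let the types be independent, so that the indices are constants $\nu_i$. Bayesian incentive compatibility is (IC) for the interim probabilities. Applying the argument above to these probabilities gives the same bound.

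To attain the bound, let $\pi(x)$ indicate the greedy basis for the weights $\max\{x_i,\nu_i\}$, with ties broken in a fixed order. Put $\varphi_i=\pi_i(0,x_{-i})$. Then $\pi_i\ge\varphi_i$, with equality if $x_i\le\nu_i$. If $x_i>\nu_i$, then $w_i=x_i$. In both cases $v_i=\pi_iw_i$, and (5) gives $V(\mathbb P)=\mathbb E[h(w)]$. □

**Proof of Lemma 1.** The unique maximizer of $G_x(\pi)-\varepsilon\|\pi\|^2$ over $\mathcal K$ is continuous in $x$ and converges to $\pi(x)$ as $\varepsilon\downarrow0$. Thus $\pi$ is Borel.

Write $x^0=(0,x_{-i})$, $\pi^0=\pi(x^0)$ and $\pi=\pi(x)$. For every $\pi'\in\mathcal K$,
$$G_x(\pi')=G_{x^0}(\pi')+g(\pi_i'),\qquad\text{where } g(s)=\int_0^s(x_i-a_i(u))^+du.$$
Suppose that $\pi_i<\pi^0_i$. Then $g(\pi_i)\le g(\pi_i^0)$ and $G_{x^0}(\pi)\le G_{x^0}(\pi^0)$. As $\pi$ maximizes $G_x$, both inequalities are equalities. So both points maximize both functions, and the least-norm rule forces $\pi=\pi^0$, a contradiction. Hence $\pi_i\ge\varphi_i$.

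If $x_i<a_i(\varphi_i)$, then $g$ vanishes near $\varphi_i$, so $G_x=G_{x^0}$ near $\pi^0$. By concavity, $\pi^0$ maximizes $G_x$, and the two sets of maximizers coincide near $\pi^0$. Thus $\pi^0$ minimizes the norm locally, and therefore globally, on the convex set of maximizers of $G_x$. This gives $\pi=\pi^0$ and $y_i=a_i(\varphi_i)$. If instead $x_i\ge a_i(\varphi_i)$, then $x_i\ge a_i(\pi_i)$ and $y_i=x_i$. This proves (i).

Finally, $y$ is the gradient of $G_x$ at $\pi$, so (ii) is the first-order optimality condition. □

**Proof of Lemma 2.** Put $\theta=a_i(\varphi_i)$. If $x_i=\theta$, the claim follows from $\pi_i\ge\varphi_i$. Assume therefore that $x_i>\theta$. Let $\pi^0$ and $y^0$ be the allocation and the prices at $(0,x_{-i})$. Then $y_i^0=\theta$ and $y_i=x_i$. Define
$$T=\{j:y_j\ge x_i\},\qquad U=\{j:y_j^0>\theta\},\qquad R=T\setminus U,\qquad d=r(T)-r(T\cap U).$$
Note that $i\in R$. The sets $T$ and $U$ are level sets of $y$ and $y^0$, respectively. By Lemma 1(ii) and (1), we have $\pi(T)=r(T)$ and $\pi^0(U)=r(U)$. Feasibility and submodularity then give
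$$\pi(R)\ge d\qquad\text{and}\qquad \pi^0(R)\le r(T\cup U)-r(U)\le d. \tag{10}$$
Since $\pi^0(R)\ge\varphi_i>0$ and $d$ is an integer, we have $d\ge1$.

Let $j\in R\setminus\{i\}$. Then $\max\{x_j,a_j(\pi_j^0)\}\le\theta<x_i\le y_j$. It follows that $a_j(\pi_j)\ge x_i>a_j(\pi_j^0)$, and so $\pi_j<\pi_j^0$. As $s\,a_j(s)$ is nondecreasing,
$$\pi_jx_i\le\pi_ja_j(\pi_j)\le\pi_j^0a_j(\pi_j^0)\le\pi_j^0\theta.$$
Summing over these $j$ and using (10), we obtain $(d-\pi_i)x_i\le(d-\varphi_i)\theta$. The claim follows because $(d-1)x_i\ge(d-1)\theta$. □

**Proof of Proposition 2.** Fix $\mathbb P\in\mathcal P$ and define
$$\Delta_i=v_i-\rho\big[y_i\pi_i+(w_i-y_i)^+\big].$$
By (2) and Lemma 1(ii), $\sum_iv_i-\rho h(w)\ge\sum_i\Delta_i$. In view of (5) and Proposition 1, it suffices to show that $\mathbb E[\Delta_i\mid t_{-i}]\ge0$.

Fix $t_{-i}$ with conditional law $F\in\mathcal F_i$. This fixes $s=\varphi_i$ and $\theta=a_i(s)$. By Lemma 1(i), $y_i=\max\{x_i,\theta\}$, and $\pi_i=s$ whenever $x_i<\theta$.

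If $s=0$, then $\theta\ge\mu_F\ge\nu_F$, and so $y_i\ge w_i$. We also have $y_i\pi_i=x_i\pi_i$. Thus $\Delta_i=(1-\rho)\pi_ix_i\ge0$.

If $s>0$, we claim that
$$\Delta_i\ge s(w_i-\rho\theta)+(1-s)(x_i-\theta)^+-\rho(w_i-\theta)^+. \tag{11}$$
For $x_i<\theta$, this holds with equality. For $x_i\ge\theta$, we have $w_i\ge x_i=y_i$, and the left-hand side minus the right-hand side equals
$$(1-\rho)\big[(1-s)\theta-(1-\pi_i)x_i\big].$$
This is nonnegative by Lemma 2. By (3) and (6), the right-hand side of (11) has nonnegative expectation under $F$. □

**Proof of Theorem 1.** Let $\rho=\rho^\star(\kappa)$, and note that
$$\frac1{1+\kappa\gamma}=\frac{4\gamma}{(1+\gamma)^2}=\frac{1+2\sqrt\kappa}{(1+\sqrt\kappa)^2}\ge\rho. \tag{12}$$
Each $a_i$ is a trust curve with $a_i(0)\ge\mu_F$ for all $F\in\mathcal F_i$. It remains to verify (6).

By homogeneity, we may assume that $\overline\mu_i=1$. Then $\mu=\mu_F\in[1/\kappa,1]$, $\theta=\min\{1,\gamma/s\}$ and $e=e_F(\theta)\in[0,\mu]$. The expression
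$$s(\mu-\rho\theta)+(1-s)e-\rho\max\{\mu-\theta,e\}$$
is concave in $e$. It is therefore enough to show that it is nonnegative at $e=\mu$ and at $e=0$.

At $e=\mu$, it equals $(1-\rho)\mu-\rho s\theta\ge(1-\rho)/\kappa-\rho\gamma$. This is nonnegative by (12).

At $e=0$, we need $s(\mu-\rho\theta)\ge\rho(\mu-\theta)^+$. If $\mu\le\theta$, this holds because $\mu\ge1/\kappa\ge\rho\ge\rho\theta$. If $\mu>\theta$, then $\theta<1$, so $\theta=\gamma/s$. The required inequality is affine in $\mu\in[\theta,1]$ and holds at $\mu=\theta$. At $\mu=1$, its slack is
$$s+\frac{\rho\gamma}s-\rho(1+\gamma)\ \ge\ 2\sqrt{\rho\gamma}-\rho(1+\gamma)\ \ge\ 0,$$
again by (12). Proposition 2 completes the proof. □

In the next two proofs, every agent has cost $c>2$ and type space $[0,c^2]$. For $\mu\in(0,1]$, let $\delta_\mu$ be the point mass at $\mu$. Let $L_\mu$ be the long shot that equals $c^2$ with probability $\mu/c^2$ and is zero otherwise.

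**Proof of Theorem 2.** We may assume that $\rho\le1$. Let $\mathcal F$ contain all distributions with mean in $[1/\kappa,1]$. By Theorem 4, whose proof below does not use the present result, it suffices to find $c$ and $\theta$ for which no $s$ satisfies (8). For $F=\delta_\mu$, that inequality reads $s(\mu-\theta)\ge(\rho\mu-\theta)^+$.

If $\rho>1/\kappa$, take $\theta\in(1/\kappa,\rho)$. Then $\delta_{1/\kappa}$ forces $s=0$, while $\delta_1$ forces $s>0$.

Otherwise, $1-\rho<\kappa/(1+\sqrt\kappa)^2$. Take $\theta=1/(1+\sqrt\kappa)$. The distribution $\delta_1$ forces $(1-s)(1-\theta)\le1-\rho$. For $L_{1/\kappa}$, the left-hand side of (8) is at most $1/\kappa-s\theta$, and the right-hand side is at least $(\rho-2/c)/\kappa$. Hence $s\kappa\theta\le1-\rho+2/c$. Adding the resulting bounds on $1-s$ and $s$ gives
$$1\le\Big(1-\rho+\frac2c\Big)\Big(\frac1{1-\theta}+\frac1{\kappa\theta}\Big)=\Big(1-\rho+\frac2c\Big)\frac{(1+\sqrt\kappa)^2}\kappa .$$
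This is false for large $c$.

For the last claim, take one good and two agents with known means $1$ and $b\in(0,1]$. Consider the mechanism that verifies and serves agent 1 if $t_1>c$, and otherwise serves agent 2 without verification. It shows that
$$\mathrm{OPT}(L_1\otimes\delta_b)\ge1+b-2/c. \tag{13}$$
Any mechanism earns at most $c^2$ at the profile $(c^2,b)$, and at most $b(p_2-q_2)$ at $(0,b)$. Thus
$$V(L_1\otimes\delta_b)\le1+b\,\big(p_2(0,b)-q_2(0,b)\big). \tag{14}$$
Now let $b=1$. By (IC), $V(L_1\otimes\delta_1)\le1+p_2(0,0)$. Symmetrically, $V(\delta_1\otimes L_1)\le1+p_1(0,0)$. One of these payoffs is at most $3/2$, while both optima are at least $2-2/c$. Taking $c$ large proves the claim. □

**Proof of Proposition 3.** (i) Let agent 1 be favored, let $\mu_1$ be his mean, and put $Y=\max_{j\ne1}x_j$. The mechanism earns $t_1$ if $Y\le\mu_1$, and at least $Y$ otherwise. Since $\mathbb E[t_1\mid t_{-1}]=\mu_1$, we have $V(\mathbb P)\ge\mathbb E[\max\{\mu_1,Y\}]$. Every index is at most $\mu_1$, so $h(w)\le\max\{\mu_1,Y\}+x_1$. As $\mathbb E[x_1]\le\mu_1$, Proposition 1 gives $\mathrm{OPT}(\mathbb P)\le2V(\mathbb P)$.

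(ii) Use the two-agent instance above with $b<1$. Always serving agent 1 earns 1. A worst-case optimal mechanism must therefore earn at least 1 under $\delta_1\otimes\delta_b$. This forces $p_1(1,b)=1$ and $q_1(1,b)=0$. By (IC), $p_1(0,b)=1$, and so $p_2(0,b)=0$. By (13) and (14), the ratio under $L_1\otimes\delta_b$ is at most $1/(1+b-2/c)$. This tends to $1/2$ as $b\uparrow1$ and $c\to\infty$. □

**Proof of Lemma 3.** The function $N_F$ is continuous, convex and nondecreasing, with $N_F(0)\le0$. The function $A_F$ is continuous, nonnegative and nonincreasing. Hence (9a) is preserved when $\theta$ or $s$ decreases. It holds at $\theta=0$, and it fails if $s>0$ and $\theta>\overline t$.

For $s\in(0,1]$, let $a(s)\in[0,\overline t]$ be the largest $\theta$ at which (9a) holds. This function is nonincreasing. If $0<s<s'$ and $\theta=a(s)$, then convexity and $N_F(0)\le0$ give
$$s'N_F(\theta s/s')\le sN_F(\theta)\le A_F(\theta)\le A_F(\theta s/s').$$
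Thus $s'a(s')\ge s\,a(s)$. The two monotonicity properties together imply that $a$ is continuous on $(0,1]$. Setting $a(0)=\lim_{s\downarrow0}a(s)$ makes $a$ a trust curve, and the assertion about (9a) follows.

Condition (9b) is trivial at $s=1$ and is preserved when $s$ increases. Let $\theta'>\theta\ge a(s)$. By Definition 3, some $s'$ satisfies both (9a) and (9b) at $\theta'$. If $s'>s$, then $\theta'\le a(s')\le a(s)$, which is impossible. So $s'\le s$, and (9b) holds at $(\theta',s)$. Letting $\theta'\downarrow\theta$ completes the proof. □

**Proof of Theorem 3.** Use the trust curves of Lemma 3, fix $\mathbb P\in\mathcal P$, and write $W=\mathbb E[h(w)]\ge\mathrm{OPT}(\mathbb P)$. In each part, we define numbers $\theta_i\ge0$ that depend only on $x_{-i}$ and have two properties:

(a) Inequality (8) holds for $\mathcal F_i$ at $(\theta,s)=(\theta_i,\varphi_i)$.

(b) If $x_i<\theta_i$, then $\pi_i=\varphi_i$.

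By (a) and conditioning on $t_{-i}$, the variable
$$\Lambda_i=\varphi_i(w_i-\theta_i)+(1-\varphi_i)(x_i-\theta_i)^+-(\rho w_i-\theta_i)^+$$
has nonnegative mean. Using (b) when $x_i<\theta_i$, and expanding when $x_i\ge\theta_i$, we obtain the identity
$$v_i=\Lambda_i+\theta_i\pi_i+(\rho w_i-\theta_i)^+-(1-\pi_i)(x_i-\theta_i)^+. \tag{15}$$

**Step 1 (Matroids).** Let $\tau_i$ be the largest $\theta\ge0$ such that $\{j\ne i:x_j\ge\theta\}$ spans $i$, with $\tau_i=0$ if there is none. Put $\theta_i=\max\{a_i(\varphi_i),\tau_i\}$ and
$$\hat y_i=\max\{y_i,\tau_i\}=\max\{x_i,\theta_i\}.$$
Each level set $\{j:\hat y_j>\theta\}$ contains $\{j:y_j>\theta\}$ and is spanned by it. By (1) and Lemma 1(ii),
$$h(\hat y)=h(y)=y\cdot\pi\le\hat y\cdot\pi\le h(\hat y).$$
Hence $\hat y\cdot\pi=h(\hat y)$, and $\pi_i=0$ whenever $\tau_i>y_i$.

Applied at $(0,x_{-i})$, the last fact shows that $\theta_i>a_i(\varphi_i)$ only if $\varphi_i=0$. Lemma 3 then gives (a). For (b), let $x_i<\theta_i$. If $x_i<a_i(\varphi_i)$, then Lemma 1(i) applies. Otherwise $y_i=x_i<\tau_i$, so $\pi_i=\varphi_i=0$.

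Rearranging (15) gives
$$v_i=\Lambda_i+\hat y_i\pi_i+(\rho w_i-\hat y_i)^+-\big[\max\{\rho w_i,\hat y_i\}-\max\{\rho w_i,\theta_i\}\big].$$
The bracket vanishes unless $x_i>\theta_i\ge\tau_i$. In that case, it is at most $(x_i-\rho w_i)^+\le(1-\rho)x_i$. The set $\{i:x_i>\tau_i\}$ is independent, because in any circuit an element $i$ of smallest net type has $\tau_i\ge x_i$. The brackets therefore sum to at most $(1-\rho)h(x)$. By (2) and (5), the trust market earns at least
$$\rho W-(1-\rho)\,\mathbb E[h(x)].$$
The mechanism (4) with the greedy rule for $x$ and zero floors earns $\mathbb E[h(x)]$. Use it with probability $(1-\rho)/(2-\rho)$, and use the trust market otherwise. This mixture lies in the convex set $\mathcal X$ and earns at least $\rho W/(2-\rho)$, which proves (i).

**Step 2 (Identical goods).** For $k\le36$, the claimed ratio is nonpositive and allocating nothing achieves it. Let $k>36$. For $1\le\ell\le k$, run the trust market with only $\ell$ goods, and let $V_\ell$ be its payoff. The function $h$ continues to refer to $k$ goods.

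Let $D_j(\theta)$ be the length of $\{s\in[0,1]:\max\{x_j,a_j(s)\}>\theta\}$. For every integer $\ell\ge1$, define
$$\lambda_\ell(x)=\min\Big\{\theta\ge0:\sum_jD_j(\theta)\le\ell\Big\}.$$
The Lagrangian dual function for the constraint $\sum_j\pi_j\le\ell$ has right derivative $\ell-\sum_jD_j(\theta)$. So $\lambda_\ell$ is an optimal multiplier, and
$$\pi_j>0\Rightarrow y_j\ge\lambda_\ell,\qquad \pi_j<1\Rightarrow y_j\le\lambda_\ell,\qquad \lambda_\ell>0\Rightarrow\sum_j\pi_j=\ell. \tag{16}$$

Put $\theta_i=\lambda_\ell(0,x_{-i})$. Replacing $x_i$ by zero lowers $D_i$ by an amount in $[0,1]$. Hence $\lambda_{\ell+1}\le\theta_i\le\lambda_\ell$. Property (a) follows from (16) at $(0,x_{-i})$ and Lemma 3. For (b), suppose that $\pi_i>\varphi_i$. Then Lemma 1(i) and (16) give $x_i=y_i\ge\lambda_\ell\ge\theta_i$.

Let $Z=\sum_i(1-\pi_i)(x_i-\theta_i)^+$. Each nonzero term has $\lambda_{\ell+1}\le\theta_i<x_i\le\lambda_\ell$, and hence $D_i(\lambda_{\ell+1})=1$. There are thus at most $\ell+1$ such terms. Consequently, $Z\le(\ell+1)(\lambda_\ell-\lambda_{\ell+1})$, and $Z\le h(x)$ if $\ell<k$. By (15) and (16),
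$$V_\ell\ge\mathbb E\Big[\ell\lambda_{\ell+1}+\sum_i(\rho w_i-\lambda_\ell)^+-Z\Big].$$

We draw two conclusions from this inequality. First, $V_\ell\le W$ by Proposition 1, and $h(x)\le h(w)$. Therefore
$$\ell\,\mathbb E[\lambda_{\ell+1}]\le2W\qquad\text{for }\ell<k. \tag{17}$$
Second, (2) implies $\ell\lambda_\ell+\sum_i(\rho w_i-\lambda_\ell)^+\ge(\ell/k)\rho h(w)$. Therefore
$$V_\ell\ge\frac\ell k\,\rho W-(2k+1)\,\mathbb E[\lambda_\ell-\lambda_{\ell+1}]. \tag{18}$$

Let $m=\lceil2\sqrt k\rceil\le k/2$. Draw $\ell$ uniformly from $\{k-m+1,\dots,k\}$, independently of the reports. The last terms in (18) telescope, and (17) with $\ell=k-m$ bounds $\mathbb E[\lambda_{k-m+1}]$. The resulting mechanism earns at least
$$\Big(\rho-\frac{m-1}{2k}-\frac{2(2k+1)}{m(k-m)}\Big)W\ \ge\ \Big(\rho-\frac1{\sqrt k}-\frac5{\sqrt k}\Big)W.$$
This proves (ii). □

**Proof of Theorem 4.** There is a $\theta\ge0$ at which no $s\in[0,1]$ satisfies (8). By compactness, finitely many distributions $F^1,\dots,F^n\in\mathcal F$ already exclude every $s$. The inequalities are affine in $s$. By the minimax theorem, there are probabilities $\alpha_1,\dots,\alpha_n$ and a $\delta>0$ such that their weighted average is violated by at least $\delta$ for every $s$.

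Put $\bar F=\sum_j\alpha_jF^j$ and $B=\sum_j\alpha_j\mathbb E_{F^j}[(\rho w-\theta)^+]$, where the $j$th term uses the score of $F^j$. Taking $s=0$ and $s=1$ gives
$$\max\{\mu_{\bar F}-\theta,\ e_{\bar F}(\theta)\}\le B-\delta. \tag{19}$$
In particular, $B>0$, so $\sigma=\sum_j\alpha_jF^j(\rho w>\theta)$ is positive.

Let $I=\lceil k/\sigma\rceil$. Draw a random $\mathbb P\in\mathcal P^{\rm ind}$ by giving each agent, independently, the marginal $F^j$ with probability $\alpha_j$. The average payoff of any fixed mechanism equals its payoff under $\bar F^{\otimes I}$. By Proposition 1, (2), (3) and (19), this is at most
$$k\theta+I(B-\delta).$$

By the equality in Proposition 1, the average of $\rho\,\mathrm{OPT}(\mathbb P)$ is $\mathbb E[h(\rho w)]$, where each score is computed from the drawn marginal. The number $M$ of agents with $\rho w_i>\theta$ is binomial with mean $\sigma I\in[k,k+1]$. Hence $\mathbb E[(M-k)^+]\le1+\sqrt I$. Select these agents and discard $(M-k)^+$ of them. As all scores are at most $\overline t$, we get
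$$\mathbb E[h(\rho w)]\ \ge\ I(B+\sigma\theta)-\overline t\,(1+\sqrt I)\ \ge\ k\theta+IB-\overline t\,(1+\sqrt I).$$
For large $k$, we have $I\delta>\overline t(1+\sqrt I)$. Every mechanism then satisfies $V(\mathbb P)<\rho\,\mathrm{OPT}(\mathbb P)$ for some $\mathbb P\in\mathcal P^{\rm ind}$. □
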